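\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\K{\mathcal{K}}
\def\Kinf{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\X{\mathcal{X}}
\def\E{\mathcal{E}}
\def\S{\mathcal{S}}

\title{A one-induction proof of a Lyapunov criterion for\\ semiglobal practical ISS under varying sampling rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vallarella and Haimovich gave sufficient conditions for a discrete-time model with varying sampling periods to be semiglobally practically input-to-state stable (ISS). The one-step map must tend to zero at the origin and be bounded on bounded sets, uniformly for small periods, and it must admit a family of Lyapunov-like functions with common bounds. We give a short, self-contained proof of their theorem under the same hypotheses. One induction replaces the separate arguments for boundedness, invariance and decay, and neither interpolation nor a comparison lemma is needed. The transient bound is an explicit formula. We also shorten the proof of their companion theorem, by which semiglobal practical ISS passes from an approximate to the exact model under multi-step error consistency, and we show that the gain need not increase in the process.
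\end{abstract}

\section{Introduction}
\label{sec:introduction}

The map that takes one state sample of a nonlinear plant to the next is seldom available in closed form. Digital controllers are therefore often designed for an approximation of this map. Such a design is justified in two steps: one proves that the approximate closed loop is stable, and then that the exact closed loop inherits its stability. For constant sampling periods, this program was carried out in \cite{NTK99} and, with process disturbances, in \cite{NL02}.

Vallarella and Haimovich \cite{VH} treated state measurement errors and varying sampling periods. The property they study is semiglobal practical input-to-state stability (ISS). Their main result, \cite[Theorem~3.2]{VH}, derives it from a Lyapunov-type inequality together with continuity and boundedness conditions on the one-step map. A companion result, \cite[Theorem~3.1]{VH}, transfers it from the approximate to the exact model under a consistency condition.

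The proof of the main result in \cite{VH} has several stages. A gain is constructed with the help of \cite[Lemma~2.5]{CLS98}. A first induction keeps the state in the ball where the Lyapunov inequality is available, and a second shows that a sublevel set is invariant. Up to the first entry into that set, the values of the Lyapunov function are interpolated to obtain a differential inequality, to which the comparison lemma \cite[Lemma~4.4]{LSW96} is applied. The estimates are then merged. The same scheme is used for the non-practical version in \cite[Theorem~3.2]{VH18} and is adapted to exponential stability in \cite[Theorem~3.6]{VCH21}. We are not aware of a simpler earlier proof.

More direct arguments are known for systems without a sampling parameter, whose ISS theory goes back to \cite{JW01}. At each step, either the Lyapunov function decreases or its next value is bounded in terms of the input. This dichotomy underlies the strong implication form of \cite{GK14} and the max form of \cite[Theorem~7]{NGGRW18}. It also appears in \cite{VH}, and we use it too. In the setting of \cite{NGGRW18}, decay follows by iterating one fixed contraction. Here the decrease per step is proportional to a period that may be arbitrarily small, so decay must be measured in elapsed time. Moreover, the Lyapunov inequality holds only on a bounded region.

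This paper proves \cite[Theorem~3.2]{VH}, with unchanged hypotheses, by a single induction. Let $V_k$ be the value of the Lyapunov function at the sampling instant $t_k$, and let $\alpha$ be a lower bound on its rate of decrease. We show that, for each $k$, either $V_k$ lies below a level set by the past errors and the prescribed offset, or
\begin{equation*}
V_k+t_k\,\alpha(V_k)\le V_0 .
\end{equation*}
This statement keeps the state in the bounded region and is also the desired estimate. Time-weighted potentials of this kind are a standard tool for gradient methods \cite{BG17,DW21}, and we borrow the idea from there. Our contribution is the observation that it merges the boundedness, invariance and comparison stages described above.

We also give a short proof of \cite[Theorem~3.1]{VH}. As in \cite{NTK99,VH}, the approximate solution is restarted from points of the exact one. We always restart it about one fixed horizon before the instant of interest. Under the consistency hypothesis of \cite{VH}, this gives the exact model the same gain as the approximate one. Neither proof relies on any cited result.

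Section~\ref{sec:preliminaries} fixes the setting and definitions. Section~\ref{sec:main} contains both theorems and their proofs; the main one, Theorem~\ref{thm:lyap}, can be read directly after Definition~\ref{def:iss}. Section~\ref{sec:example} computes the bounds for an example, and Section~\ref{sec:conclusions} concludes.

\textbf{Notation:}
We write $\N_0$ for the nonnegative integers, $|\cdot|$ for the Euclidean norm and $\mathrm{id}$ for the identity. The class $\K$ consists of the continuous, strictly increasing functions $\R_{\ge0}\to\R_{\ge0}$ that vanish at zero, and $\Kinf$ of the unbounded ones among them. We write $\beta\in\KL$ if $\beta(\cdot,t)\in\K$ for each $t\ge0$ and $\beta(s,\cdot)$ decreases strictly to zero for each $s>0$. The set of sequences $\{T_i\}_{i\in\N_0}$ with all terms in $(0,T)$ is $\Phi(T)$. For sequences of periods $\{T_i\}$ and errors $\{e_i\}$, we put
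\begin{equation*}
t_k:=\sum_{i=0}^{k-1}T_i,\qquad \bar e_k:=\max_{0\le i<k}|e_i|,\qquad t_0=\bar e_0:=0 .
\end{equation*}

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Problem statement}

A plant $\dot x=f(x,u)$ with state in $\R^n$ is sampled at the instants $t_k$. The controller receives $x_k+e_k$, where $x_k=x(t_k)$ and $e_k\in\R^n$ is the measurement error. It holds the input at the value $U(x_k+e_k,T_k)$ until $t_{k+1}$. A discrete-time model $F(x,u,T)$ of the plant then yields the closed loop
\begin{equation}
\label{eq:system}
x_{k+1}=\bar F(x_k,e_k,T_k),
\end{equation}
where $\bar F(x,e,T):=F(x,U(x+e,T),T)$. We write $\bar F^e$ when the model is exact and $\bar F^a$ when it is approximate.

Only the maps $\bar F$ enter the arguments below. They need not be defined everywhere. Any hypothesis that bounds a value of $\bar F$ is understood to assert that this value exists. The inductions in Section~\ref{sec:main} then also show that the solutions considered exist for all $k$.

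\subsection{Stability under varying sampling rate}

The following property is \cite[Definition~2.1]{VH}.

\begin{definition}
\label{def:iss}
The map $\bar F$ is \emph{semiglobally practically ISS under varying sampling rate} (SP-ISS-VSR) if there are $\beta\in\KL$ and $\gamma\in\Kinf$ with the following property. To all $M_0,E,R_0>0$ there corresponds $T^\star>0$ such that each solution of \eqref{eq:system} with
\begin{equation}
\label{eq:data}
|x_0|\le M_0,\qquad \sup_i|e_i|\le E,\qquad \{T_i\}\in\Phi(T^\star)
\end{equation}
obeys
\begin{equation}
\label{eq:iss}
|x_k|\le\beta(|x_0|,t_k)+\gamma(\bar e_k)+R_0\qquad\forall k\in\N_0 .
\end{equation}
\end{definition}

Thus $\beta$ and $\gamma$ must be chosen before $M_0$, $E$ and $R_0$. The periods have no positive lower bound, and $t_k$ need not tend to infinity.

\subsection{Model consistency}

The next notion, \cite[Definition~2.6]{VH}, is used only for Theorem~\ref{thm:transfer}.

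\begin{definition}
\label{def:msec}
The map $\bar F^a$ is \emph{multi-step error consistent} (MSEC) with $\bar F^e$ if, given $L,\eta>0$ and compact sets $\X,\E\subset\R^n$, one can find $T^c>0$ and $\mu:\R_{\ge0}^2\to\R_{\ge0}$ such that
\begin{enumerate}[a)]
\item $|\bar F^e(x,e,T)-\bar F^a(z,e,T)|\le\mu(\delta,T)$ whenever $x,z\in\X$, $|x-z|\le\delta$, $e\in\E$ and $0<T<T^c$;
\item for each $\{T_i\}\in\Phi(T^c)$, the recursion $\delta_0=0$, $\delta_{k+1}=\mu(\delta_k,T_k)$ gives $\delta_k\le\eta$ as long as $t_k\le L$.
\end{enumerate}
\end{definition}

\section{Main Results}
\label{sec:main}

We keep the order and numbering of the two theorems in \cite{VH}. Their proofs are independent of each other.

\begin{theorem}
\label{thm:transfer}
Let $\bar F^a$ be MSEC with $\bar F^e$. If $\bar F^a$ is SP-ISS-VSR with functions $\beta$ and $\gamma$, then $\bar F^e$ is SP-ISS-VSR with the same functions.
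\end{theorem}

\begin{IEEEproof}
Given $M_0,E,R_0>0$, put
\begin{equation*}
\eta:=R_0/3,\qquad N:=M_0+\beta(M_0,0)+\gamma(E)+R_0,
\end{equation*}
and choose $L>0$ with $\beta(N,L)\le\eta$. Let $T^a$ be the bound on the periods that Definition~\ref{def:iss} provides for $\bar F^a$ and $(N,E,\eta)$. Let $\X$ and $\E$ be the closed balls about the origin of radii $\beta(N,0)+\gamma(E)+2\eta$ and $E$. Take $T^c$ and $\mu$ from Definition~\ref{def:msec} for $(L+1,\eta,\X,\E)$. Set $T^\star:=\min\{1,T^a,T^c\}$, and let $x_k$ be a solution of the exact model satisfying \eqref{eq:data}.

Suppose that $|x_j|\le N$. Let $z_k$, $k\ge j$, be the solution of the approximate model with $z_j=x_j$ and the same errors and periods. Then
\begin{equation*}
|z_k|\le\beta(|x_j|,t_k-t_j)+\gamma(\bar e_k)+\eta .
\end{equation*}
Put $\delta_j=0$ and $\delta_{k+1}=\mu(\delta_k,T_k)$. While $t_k-t_j\le L+1$, we have $\delta_k\le\eta$ by b). In this range, $|x_k-z_k|\le\delta_k$ implies $x_k,z_k\in\X$, and hence $|x_{k+1}-z_{k+1}|\le\delta_{k+1}$ by a). Therefore
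\begin{equation}
\label{eq:window}
|x_k|\le\beta(|x_j|,t_k-t_j)+\gamma(\bar e_k)+2\eta
\end{equation}
whenever $|x_j|\le N$ and $0\le t_k-t_j\le L+1$.

We now prove \eqref{eq:iss} by strong induction on $k$. If $t_k\le L+1$, apply \eqref{eq:window} with $j=0$. Otherwise, since all periods are below $1$, some $j<k$ satisfies $L\le t_k-t_j\le L+1$. The induction hypothesis gives $|x_j|\le N$, so \eqref{eq:window} yields
\begin{equation*}
|x_k|\le\beta(N,L)+\gamma(\bar e_k)+2\eta\le\gamma(\bar e_k)+R_0 .
\end{equation*}
This completes the induction.
\end{IEEEproof}

For comparison, the gain obtained for $\bar F^e$ in \cite{VH} is $\beta(2\gamma(\cdot),0)+\gamma(\cdot)$.

We turn to the main theorem. Conditions i)--iv) below are those of \cite[Theorem~3.2]{VH}. Condition i) follows from ii) and is listed only to match that statement. The function $V$ may depend on $(M,E,R)$ and need not be continuous, and $\rho$ may be bounded.

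\begin{theorem}
\label{thm:lyap}
Let $\bar F$ have the following properties.
\begin{enumerate}[i)]
\item $\bar F(0,0,T)=0$ for all sufficiently small $T>0$.
\item For some $\hat T>0$, we have $\bar F(x,e,T)\to0$ uniformly in $T\in(0,\hat T)$ in the following sense: each $\epsilon>0$ admits $\delta>0$ such that $|\bar F(x,e,T)|<\epsilon$ if $|x|,|e|\le\delta$ and $0<T<\hat T$.
\item There are functions $C,\check T:\R_{\ge0}^2\to(0,\infty)$, respectively nondecreasing and nonincreasing in each argument, such that $|\bar F(x,e,T)|\le C(M,E)$ if $|x|\le M$, $|e|\le E$ and $0<T<\check T(M,E)$.
\item There are $\alpha_1,\alpha_2,\alpha_3\in\Kinf$ and $\rho\in\K$ such that, given $M\ge R>0$ and $E>0$, one can find $\tilde T>0$ and $V:\R^n\to\R_{\ge0}$ with
\begin{gather}
\label{eq:sandwich}
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)\qquad\forall x\in\R^n,\\
\label{eq:decrease}
V(\bar F(x,e,T))\le V(x)-T\alpha_3(|x|),
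\end{gather}
the latter for $\rho(|e|)+R\le|x|\le M$, $|e|\le E$ and $0<T<\tilde T$.
\end{enumerate}
Then $\bar F$ is SP-ISS-VSR. More precisely, define $\alpha\in\Kinf$ and $\beta\in\KL$ by
\begin{equation}
\label{eq:beta}
\begin{split}
\alpha&:=\min\{\mathrm{id},\,\alpha_3\circ\alpha_2^{-1}\},\\
\beta(s,t)&:=(\alpha\circ\alpha_1)^{-1}\left(\frac{\alpha_2(s)}{1+t}\right).
\end{split}
\end{equation}
Then there is $\gamma\in\Kinf$ for which Definition~\ref{def:iss} holds with \eqref{eq:iss} strengthened to
\begin{equation}
\label{eq:max}
|x_k|\le\max\{\beta(|x_0|,t_k),\ \gamma(\bar e_k),\ R_0\}\qquad\forall k\in\N_0 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{The gain.} For $s\ge0$, let $\S(s)$ be the set of triples $(x,e,T)$ with
\begin{equation*}
|x|\le2\rho(s),\quad |e|\le s,\quad 0<T<\min\{\hat T,\check T(|x|,|e|)\},
\end{equation*}
and let
\begin{equation}
\label{eq:g}
g(s):=\sup_{(x,e,T)\in\S(s)}\alpha_1^{-1}\circ\alpha_2\big(|\bar F(x,e,T)|\big).
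\end{equation}
The sets $\S(s)$ are nonempty and grow with $s$, so $g$ is nondecreasing. It is finite because, by iii), $|\bar F|\le C(|x|,|e|)\le C(2\rho(s),s)$ on $\S(s)$. By ii), $g(s)\to0$ as $s\to0$. Fix any $\gamma\in\Kinf$ with $\gamma\ge g$, for instance
\begin{equation*}
\gamma(s):=s+\int_1^2 g(\lambda s)\,d\lambda .
\end{equation*}
(The integral is nondecreasing in $s$ and lies between $g(s)$ and $g(2s)$. For $s>0$ it equals $\frac1s\int_s^{2s}g$, which is continuous.)

\emph{The bound on the periods.} Given $M_0,E,R_0>0$, put
\begin{gather*}
r:=\gamma^{-1}(R_0),\qquad R:=\rho(r),\\
M:=\max\{R,\ R_0,\ \gamma(E),\ \alpha_1^{-1}\circ\alpha_2(M_0)\}.
\end{gather*}
Take $\tilde T$ and $V$ from iv), and set $T^\star:=\min\{\tilde T,\hat T,\check T(M,E)\}$.

\emph{The induction.} Consider a solution satisfying \eqref{eq:data}, and write $V_k:=V(x_k)$ and $d_k:=\max\{r,\bar e_k\}$. We claim that for each $k$ at least one of the following holds:
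\begin{align}
V_k&\le\alpha_1(\gamma(d_k)),\tag{A}\label{eq:A}\\
V_k+t_k\,\alpha(V_k)&\le V_0.\tag{B}\label{eq:B}
\end{align}
This claim implies \eqref{eq:max}. Indeed, by \eqref{eq:sandwich}, alternative \eqref{eq:A} gives $|x_k|\le\gamma(d_k)=\max\{R_0,\gamma(\bar e_k)\}$. Since $\alpha\le\mathrm{id}$, alternative \eqref{eq:B} gives $(1+t_k)\,\alpha(V_k)\le\alpha_2(|x_0|)$, and hence $|x_k|\le\beta(|x_0|,t_k)$.

For $k=0$, \eqref{eq:B} holds. Assume the claim for $k$. Then $V_k\le\max\{\alpha_1(\gamma(d_k)),V_0\}\le\alpha_1(M)$, so $|x_k|\le M$. There are two cases.

If $|x_k|\le2\rho(d_{k+1})$, then $(x_k,e_k,T_k)\in\S(d_{k+1})$, because $|e_k|\le d_{k+1}$, $T_k<\hat T$ and $T_k<\check T(M,E)\le\check T(|x_k|,|e_k|)$. By \eqref{eq:g} and $g\le\gamma$,
\begin{equation*}
V_{k+1}\le\alpha_2(|x_{k+1}|)\le\alpha_1(\gamma(d_{k+1})),
\end{equation*}
which is \eqref{eq:A} for $k+1$.

Otherwise, $|x_k|>2\rho(d_{k+1})\ge\rho(|e_k|)+R$, so \eqref{eq:decrease} applies. Since $\alpha_3(|x_k|)\ge\alpha(V_k)$ by \eqref{eq:sandwich}, we get $V_{k+1}\le V_k-T_k\alpha(V_k)\le V_k$, and therefore
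\begin{align*}
V_{k+1}+t_{k+1}\alpha(V_{k+1})
&\le V_k-T_k\alpha(V_k)+t_{k+1}\alpha(V_k)\\
&=V_k+t_k\alpha(V_k).
\end{align*}
Thus the left sides of \eqref{eq:A} and \eqref{eq:B} do not increase from $k$ to $k+1$, and their right sides do not decrease. Whichever alternative held for $k$ holds for $k+1$.
\end{IEEEproof}

\begin{remark}
Two choices keep the construction of the gain short. First, the restriction on $T$ in $\S(s)$ depends on the point $(x,e)$ and not on $s$. The sets are therefore nested, and a single $T^\star$ serves all error levels up to $E$. Second, the offset $R_0$ is treated as a floor $r$ on the error level, so one function of one variable accounts for both.
\end{remark}

\begin{remark}
\label{rem:rate}
Formula \eqref{eq:beta} is chosen for simplicity. The same induction also gives the decay rate of the comparison equation $\dot y=-a(y)$, where $a:=\alpha_3\circ\alpha_2^{-1}$. To see this, replace \eqref{eq:B} by
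\begin{equation*}
0<V_k\le V_0\quad\text{and}\quad\int_{V_k}^{V_0}\frac{dv}{a(v)}\ge t_k .
\end{equation*}
Any index with $V_k=0$ satisfies \eqref{eq:A}. In the second case of the induction, if $V_{k+1}>0$, the integral grows by at least $(V_k-V_{k+1})/a(V_k)\ge T_k$. When $a(v)=\lambda v$, the new alternative gives $V_k\le V_0\exp(-\lambda t_k)$.
\end{remark}

\section{Example}
\label{sec:example}

We compute the bounds for the system of \cite[Section~IV-A]{VH}, which originates in \cite{NTK99}. The plant is $\dot x=x^3+u$, the feedback is $U(x,T)=-x-3x^3$, and the Euler closed loop is
\begin{align*}
\bar F^a(x,e,T)&=x+Th(x,e),\\
h(x,e)&:=x^3-(x+e)-3(x+e)^3 .
\end{align*}
With $p:=|x|+|e|$ we have $|h|\le p(1+4p^2)$. Hence i) and ii) hold with $\hat T=1$. Put $\check T(M,E):=1/(1+4(M+E)^2)$. Then
\begin{equation}
\label{eq:exbound}
|\bar F^a(x,e,T)|\le2|x|+|e|\quad\text{for }0<T<\check T(|x|,|e|),
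\end{equation}
so iii) holds with $C(M,E)=2M+E+1$.

For iv), take $V(x)=x^2$, $\alpha_1(s)=\alpha_2(s)=\alpha_3(s)=s^2$ and $\rho(s)=10s$. If $|x|\ge10|e|+R$, then $x+e=\theta x$ with $\theta\ge0.9$, and
\begin{equation*}
2xh=2(1-3\theta^3)x^4-2\theta x^2\le-1.8x^2 .
\end{equation*}
Let $G$ be the maximum of $h^2$ over $|x|\le M$, $|e|\le E$. For $T<\tilde T:=0.8R^2/G$, the increment of $V$ is $2Txh+T^2h^2\le-Tx^2$, as \eqref{eq:decrease} requires.

Now \eqref{eq:beta} gives $\beta(s,t)=s/\sqrt{1+t}$. By \eqref{eq:exbound}, $g(s)\le41s$, so we may take $\gamma(s)=41s$. It is verified in \cite[Section~IV-A]{VH} that $\bar F^a$ is MSEC with $\bar F^e$. By Theorems~\ref{thm:lyap} and~\ref{thm:transfer}, for all $M_0,E,R_0>0$ there is $T^\star>0$ such that, under \eqref{eq:data}, the samples of the true plant satisfy
\begin{equation*}
|x_k|\le\frac{|x_0|}{\sqrt{1+t_k}}+41\,\bar e_k+R_0 .
\end{equation*}
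By Remark~\ref{rem:rate}, the first term may be replaced by $|x_0|\exp(-t_k/2)$.

\section{Conclusions}
\label{sec:conclusions}

Under its original hypotheses, the Lyapunov criterion of Vallarella and Haimovich follows from one induction. Each step either leaves the Lyapunov function below a level set by the errors and the offset, or increases neither $V_k$ nor $V_k+t_k\alpha(V_k)$. The argument stays in discrete time and gives an explicit transient bound. When the approximate model is MSEC with the exact one, the estimate \eqref{eq:iss} carries over to the exact model with the same functions $\beta$ and $\gamma$.

\begin{thebibliography}{99}

\bibitem{NTK99}
D.~Ne\v{s}i\'c, A.~R. Teel, and P.~V. Kokotovi\'c, ``Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations,'' \emph{Systems \& Control Letters}, vol.~38, pp.~259--270, 1999.

\bibitem{NL02}
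D.~Ne\v{s}i\'c and D.~S. Laila, ``A note on input-to-state stabilization for nonlinear sampled-data systems,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~7, pp.~1153--1158, 2002.

\bibitem{VH}
A.~J. Vallarella and H.~Haimovich, ``State measurement error-to-state stability results based on approximate discrete-time models,'' arXiv:1803.08970, 2018.

\bibitem{CLS98}
F.~H. Clarke, Yu.~S. Ledyaev, and R.~J. Stern, ``Asymptotic stability and smooth Lyapunov functions,'' \emph{J. Differential Equations}, vol.~149, pp.~69--114, 1998.

\bibitem{LSW96}
Y.~Lin, E.~D. Sontag, and Y.~Wang, ``A smooth converse Lyapunov theorem for robust stability,'' \emph{SIAM J. Control Optim.}, vol.~34, pp.~124--160, 1996.

\bibitem{VH18}
A.~J. Vallarella and H.~Haimovich, ``Characterization of semiglobal stability properties for discrete-time models of non-uniformly sampled nonlinear systems,'' arXiv:1807.10315, 2018.

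\bibitem{VCH21}
A.~J. Vallarella, P.~Cardone, and H.~Haimovich, ``Semiglobal exponential input-to-state stability of sampled-data systems based on approximate discrete-time models,'' arXiv:2007.14011, 2020.

\bibitem{JW01}
Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, pp.~857--869, 2001.

\bibitem{GK14}
L.~Gr\"une and C.~M. Kellett, ``ISS-Lyapunov functions for discontinuous discrete-time systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~11, pp.~3098--3103, 2014.

\bibitem{NGGRW18}
N.~Noroozi, R.~Geiselhart, L.~Gr\"une, B.~S. R\"uffer, and F.~R. Wirth, ``Non-conservative discrete-time ISS small-gain conditions for closed sets,'' arXiv:1612.03710, 2016.

\bibitem{BG17}
N.~Bansal and A.~Gupta, ``Potential-function proofs for first-order methods,'' arXiv:1712.04581, 2017.

\bibitem{DW21}
J.~Diakonikolas and P.~Wang, ``Potential function-based framework for making the gradients small in convex and min-max optimization,'' arXiv:2101.12101, 2021.

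\end{thebibliography}
\end{document}
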